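# A Duality-Gap Proof of the Approximation Guarantee for Column Generation with Imperfect Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng, Chen, Xia, and Fang proposed a two-timescale column generation algorithm for joint congestion control and wireless scheduling. Their main theorem says that a ρ-approximate scheduler makes the algorithm converge to a ρ-approximate utility optimum. We give a short proof that substitutes three points into one inequality and uses neither Danskin's theorem nor LaSalle's principle. As in the original analysis, the fast timescale is exact and prices lie in a bounded box. In the continuous-time model of the original proof, we need only the hypotheses that proof uses. For the discrete iteration, we show that the theorem is false without a further hypothesis, and we prove it for diminishing, nonsummable step sizes and slowly varying prices. The price condition is necessary whenever the final restricted problem has a unique dual optimum.

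**Index Terms**—Cross-layer design, column generation, imperfect scheduling, duality gap, convergence.

## 1 Introduction

A multihop wireless network must choose both the rates of its sources and the fractions of time given to its transmission schedules. Maximizing utility over both is a convex problem. However, there may be exponentially many schedules, and finding the best one for given link prices is often NP-hard.

The algorithm of Zheng, Chen, Xia, and Fang [1] works with a stored collection of schedules. A fast loop computes rates and prices, a slow loop shifts time toward the stored schedule of highest cost, and an approximate scheduler occasionally proposes a new schedule. The main result [1, Theorems 6 and 7, Corollary 8] is that the algorithm converges and inherits the approximation ratio of the scheduler.

Most of the work in [1] goes into convergence. That argument passes to continuous time, differentiates a value function by Danskin's theorem, applies LaSalle's invariance principle, and checks the optimality conditions on the invariant set. We work instead with the inequality that defines the output of the fast loop. Our results are as follows.

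- **Continuous time.** Three substitutions into this inequality bound the error by a duality gap, show that a positive gap forces progress, and give the ratio ρ. The only outside facts are the existence of Lagrange multipliers for linear constraints and the fundamental theorem of calculus for Lipschitz functions.
- **Discrete time.** The same substitutions handle the actual iteration, provided that the step sizes diminish and are nonsummable and the prices vary slowly.
- **Limits of the statement.** A two-link example shows that the discrete statement in [1] fails without a condition on the prices, even with perfect scheduling. A second example shows that the dual bound in [1] must be read as applying to limits of prices submitted to the scheduler.

We now describe the earlier work on which we draw. The slow update is of the type introduced by Gallager [2]. Johansson and Xiao [3] apply column generation to this utility problem. Our gap is the Frank–Wolfe gap [4], [5], and its use in a differential inequality is standard for continuous-time conditional gradient methods [6], [7]. We differentiate the utility along a path by the usual envelope argument [8]. Lin and Shroff [9] compare imperfect scheduling with a problem whose capacity region is scaled down, and our third substitution follows that idea. Our first example adapts Nesterov's observation that conditional gradient methods can fail on nonsmooth functions [10, Example 1]. The argument that column generation stops is taken from [1]. We know of no proof of the theorem other than the one in [1].

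Section 2 states the problem. Section 3 treats a fixed collection of schedules, and Section 4 gives the main theorem. Section 5 contains the examples, and Section 6 concludes. Appendix A records the duality fact we use, and Appendix B proves the theorems.

## 2 Problem Description

### 2.1 Network Model

Let $E$ and $S$ be finite sets of links and sources. Each source uses a fixed nonempty path. Let $R$ be the link–path incidence matrix, so that source rates $x\ge0$ produce link loads $Rx$. The schedules are link-rate vectors $c^{(1)},\dots,c^{(Q)}\ge0$. The total utility is $U(x)=\sum_sU_s(x_s)$. As in [1], we assume the following for every $s$.

- **A1:** $U_s$ is increasing, strictly concave, and twice continuously differentiable on $[0,\infty)$.
- **A2:** $U_s\ge0$.
- **A3:** $U_s'(0)$ is finite.

Suppose the first $q$ schedules are stored, and write $c(\alpha)=\sum_{i\le q}\alpha_ic^{(i)}$. The *restricted master problem* (RMP) is

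$$\max\ U(x)\quad\text{s.t.}\quad Rx\le c(\alpha),\quad x\ge0,\quad \alpha\ge0,\quad \sum_{i\le q}\alpha_i=1 .$$

Its feasible set is compact, and its optimal rate vector $\bar x$ is unique by strict concavity. The *master problem* (MP) is the case $q=Q$, with optimal rate vector $x^*$.

### 2.2 Dual Functions

For link prices $\lambda\ge0$, the *cost* of schedule $i$ is $\lambda\cdot c^{(i)}$. Put

$$\gamma^{(q)}(\lambda)=\max_{i\le q}\lambda\cdot c^{(i)},\qquad 
\theta^{(q)}(\lambda)=\sup_{y\ge0}\{U(y)-\lambda\cdot Ry\}+\gamma^{(q)}(\lambda).$$

Write $\gamma$ and $\theta$ when $q=Q$. If $(x,\alpha)$ is feasible for the RMP, then $\lambda\cdot Rx\le\gamma^{(q)}(\lambda)$. Hence $U(x)\le\theta^{(q)}(\lambda)$, which is weak duality. Let $\Omega^{(q)}$ be the set of optimal time shares of the RMP, and let $\Lambda^{(q)}$ be the set of minimizers of $\theta^{(q)}$.

## 3 The Two-Timescale Algorithm

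The stored collection is fixed throughout this section.

### 3.1 The Fast Timescale

Following [1], we regard the fast loop as exact. Given time shares $\alpha$, it returns optimal rates $x\ge0$ and optimal prices $\lambda\ge0$ for the capacities $c=c(\alpha)$. By strong duality, this means that $Rx\le c$ and

$$U(y)\le U(x)+\lambda\cdot(Ry-c)\qquad\text{for all }y\ge0. \tag{1}$$

As in [1, Appendix B], we take prices in a box $[0,K]^E$, where $K\ge\max_sU_s'(0)$ is any constant. Such prices always exist, and the cap can matter only on links of zero capacity (Appendix A).

We call such a triple $(\alpha,x,\lambda)$ a *state*. The conditions defining a state are closed and its components are bounded, so the states form a compact set. On this set, define the continuous functions

$$d_i=\gamma^{(q)}(\lambda)-\lambda\cdot c^{(i)},\qquad 
g=\sum_i\alpha_id_i=\gamma^{(q)}(\lambda)-\lambda\cdot c,\qquad 
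h=U(\bar x)-U(x).$$

We call $g$ the *gap* and $h$ the *error*.

**Lemma 1: Two consequences of (1).** *Every state satisfies $0\le h\le g$. If $g=0$, then $x=\bar x$, $\alpha\in\Omega^{(q)}$, and $\lambda\in\Lambda^{(q)}$. If another state has capacities $c'$ and error $h'$, then*

$$h-h'\le\lambda\cdot(c'-c). \tag{2}$$

**Proof.** Taking $y=\bar x$ in (1) gives $h\le g$, because $\lambda\cdot R\bar x\le\gamma^{(q)}(\lambda)$. Feasibility gives $h\ge0$. Inequality (1) also says that $\theta^{(q)}(\lambda)\le U(x)+g$, so a state with $g=0$ is primal and dual optimal by weak duality. Taking $y$ to be the rate vector of the other state gives (2). □

It therefore suffices to show that the gap tends to zero.

### 3.2 The Slow Timescale in Continuous Time

The convergence proof in [1] concerns a continuous-time version of the slow loop. We need only two of its properties. Let $(\alpha(t),x(t),\lambda(t))$, $t\ge0$, be states, with $\alpha(t)$ Lipschitz.

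- **C1:** For every $\epsilon>0$ there is $\delta>0$ such that $\lambda(t)\cdot\dot c(t)\ge\delta$ at almost every $t$ with $g(t)\ge\epsilon$.
- **C2:** If one state with time shares $\alpha$ has zero gap, then every state with those time shares has zero gap.

Both properties follow from the hypotheses used in [1]. Write the dynamics as $\dot\alpha=F(\alpha)$. Conditions (25)–(27) of [1] require that, at every state, $\lambda\cdot c(F(\alpha))\ge0$ and

$$\lambda\cdot c(F(\alpha))=0\iff F(\alpha)=0\iff g=0 .$$

The middle condition does not involve $\lambda$, which gives C2. The version of LaSalle's principle invoked in [1] requires a continuous, indeed locally Lipschitz, field [11]. For continuous $F$, the path is Lipschitz, and $\lambda\cdot c(F(\alpha))$ has a positive minimum on the compact set of states with $g\ge\epsilon$. This gives C1. Remark 1 verifies C1 for the natural discontinuous field as well.

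**Theorem 2: Convergence in continuous time.** *Under C1 and C2, $g(t)\to0$.*

**Proof.** See Appendix B. □

### 3.3 The Slow Timescale in Discrete Time

At stage $k$, the update in [1, (19)–(20)] selects a stored schedule of highest cost. It transfers to that schedule the share

$$m_i(k)=\min\{\xi(k)d_i(k),\ \alpha_i(k)\} \tag{3}$$

from each schedule $i$, where $\xi(k)>0$ is a step size. Put $t_k=\sum_{l<k}\xi(l)$. We use two conditions, neither of which appears in [1].

- **D1:** $\xi(k)\to0$ and $t_k\to\infty$.
- **D2:** For every $\eta>0$ there are $\tau>0$ and $k_0$ such that $\|\lambda(j)-\lambda(k)\|\le\eta$ whenever $j\ge k\ge k_0$ and $t_j-t_k\le\tau$.

By (3), $\|\alpha(j)-\alpha(k)\|=O(t_j-t_k)$. If D2 fails, compactness therefore yields two limit states with the same time shares and different prices. So D2 holds whenever the fast loop returns prices depending continuously on $\alpha$. It also holds whenever the prices are unique at each limit point of $\alpha(k)$.

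**Theorem 3: Convergence in discrete time.** *Under D1 and D2, the update (3) gives $g(k)\to0$.*

**Proof.** See Appendix B. □

If $\Lambda^{(q)}$ is a single point, the convergence asserted in [1] makes $\lambda(k)$ a convergent sequence, which implies D2. In that case, given D1, condition D2 is necessary and sufficient.

**Remark 1.** In the formal small-step limit of (3), each schedule with $\alpha_i>0$ loses share at rate $d_i$ to a schedule of highest cost. This field may be discontinuous, but along any Lipschitz solution,

$$\lambda\cdot\dot c=\sum_{i:\alpha_i>0}d_i^2\ \ge\ \sum_i\alpha_id_i^2\ \ge\ g^2$$

almost everywhere. Thus C1 holds with $\delta=\epsilon^2$. Identity (6) below also gives $\dot h\le-h^2$, and hence $h(t)\le1/t$.

## 4 Column Generation with Imperfect Global Scheduling

### 4.1 The Algorithm

Algorithm 3 of [1] repeats the following two steps indefinitely.

1. Run the slow loop on the stored schedules for finitely many stages, or for a finite time in the continuous model.
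2. Call the scheduler at the current prices $\lambda$. It returns a schedule of cost $\gamma_\rho(\lambda)\ge\gamma(\lambda)/\rho$, where $\rho\ge1$. If a stored schedule has higher cost, use the best stored schedule as the answer. Store the answer if it is new.

The call times tend to infinity. Since there are only $Q$ schedules, the collection eventually stops growing. From now on, $q$, $\bar x$, $\Omega^{(q)}$, and $\Lambda^{(q)}$ refer to the final collection.

### 4.2 Convergence and Performance Bound

**Theorem 4: Convergence to a ρ-approximate solution.** *Assume A1–A3 and the fast loop of Section 3.1. Suppose that, on the final collection, the slow loop satisfies C1–C2 in continuous time or D1–D2 in discrete time.*

*(a) The rates converge to $\bar x$. The distances from $\alpha$ to $\Omega^{(q)}$ and from $\lambda$ to $\Lambda^{(q)}$ tend to zero.*

*(b) Every limit point $\bar\lambda$ of the prices submitted to the scheduler satisfies $\gamma(\bar\lambda)\le\rho\gamma^{(q)}(\bar\lambda)$ and*

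$$\theta^{(q)}(\bar\lambda)\le U(x^*)\le\theta(\bar\lambda)\le\rho\,\theta^{(q)}(\bar\lambda). \tag{4}$$

*(c) The limiting rates satisfy $U(\bar x)\ge U(x^*/\rho)$ and*

$$U(\bar x)\le U(x^*)\le\rho\,U(\bar x). \tag{5}$$

*In particular, $\bar x=x^*$ when $\rho=1$.*

**Proof.** See Appendix B. □

**Remark 2.** Part (a) is the convergence assertion of [1, Theorem 6]. Inequalities (4) and (5) are [1, Theorem 7] and [1, Corollary 8]. The passage to the ratio is already short in [1], and our saving lies in the convergence proof. The bound $U(\bar x)\ge U(x^*/\rho)$ does not need A2 and, under A2, implies (5).

**Remark 3.** In [1], (4) is asserted on a set of dual optima that the prices approach. Part (b) covers every limit point of the prices if $\Lambda^{(q)}$ is a single point. It also does so in discrete time if the number of stages between calls is bounded, by D1 and D2. In general, the restriction to submitted prices is needed (Section 5.2).

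The equality $\gamma_\rho=\gamma^{(q)}$ in [1, Theorem 6] holds at every sufficiently late call, and hence in the limit along calls. The scheduler need not be continuous, so we claim nothing about its output at $\bar\lambda$ itself. Part (b) says that the best stored schedule is a valid answer there.

## 5 Examples

### 5.1 The Discrete Iteration Needs a Condition on Prices

Let one source with utility $\ln(1+x)$ cross two links. The schedules are

$$(1,0),\qquad(0,1),\qquad(3/4,\,3/4),$$

so $x^*=3/4$. Store the first two schedules, with shares $a$ and $1-a$, and use a perfect scheduler. The rate is $x=\min\{a,1-a\}$. By concavity, (1) holds with

$$\lambda=(U'(x),0)\ \text{ if }a\le1/2,\qquad \lambda=(0,U'(x))\ \text{ if }a>1/2 .$$

At these prices the third schedule costs $\frac34U'(x)$, while the best stored schedule costs $U'(x)$. The third schedule is therefore never generated. For any step sizes, this run has $x(k)\le1/2$ for all $k$, although $\rho=1$. If the third schedule is stored initially with share zero, its share stays zero. Thus Theorem 2 and Corollaries 8 and 9 of [1] fail for the discrete iteration without a further hypothesis.

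The failure does not depend on how ties are broken. For $a\in(0,1)\setminus\{1/2\}$, the displayed prices are the only optimal ones. Fix step sizes $\xi(k)\le1/2$. Each update maps $a<1/2$ to $a+\xi(k)/(1+a)$, and acts symmetrically for $a>1/2$. It preserves $(0,1)$ and is injective on each side of $1/2$. Only countably many initial shares can therefore ever reach $1/2$. From every other initial share in $(0,1)$, the failing run is the only run.

### 5.2 The Dual Bound Concerns Submitted Prices

Take two links, each with its own source, and utilities $4\ln(1+x_1)$ and $\ln(1+x_2)$. The schedules are $(1,0)$ and $(0,1)$, and only the first is stored. Let $K=4$ and $\rho=1$. Then $\bar x=(1,0)$, and every $\lambda=(2,p)$ with $1\le p\le4$ gives a state of zero gap. Conditions C1 and C2 hold trivially.

Suppose the fast loop returns $p=1$ at calls and $p=4$ between calls. No schedule is ever added. At the limit price $(2,4)$, however, $\gamma=4>2=\gamma^{(q)}$, so the last inequality of (4) fails there. Conclusion (5) is unaffected.

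## 6 Conclusions

The guarantee of [1] follows from inequality (1), evaluated at the restricted optimum, at the rates of a nearby state, and at a rate vector scaled by $1/\rho$. In continuous time, this requires no hypothesis beyond those used in the original proof. In discrete time, the guarantee holds for diminishing, nonsummable steps and slowly varying prices, and it can fail when prices jump between bottleneck links.

## Appendix A: The Duality Fact

We use the multiplier theorem for linear constraints [12, Section 3.4]. Let $X$ be a polyhedron, and let a concave, continuously differentiable function $f$ attain its maximum $f^*$ over $\{z\in X:Az\le b\}$. Then there is $\lambda\ge0$ such that $f(z)+\lambda\cdot(b-Az)\le f^*$ for all $z\in X$.

**Fact 5.** *For every $\alpha\in\Omega^{(q)}$ there is a state $(\alpha,\bar x,\lambda)$ with zero gap.*

**Proof.** The multiplier theorem gives $\lambda\ge0$ with $\theta^{(q)}(\lambda)\le U(\bar x)$. Replace each $\lambda_e$ by $\min\{\lambda_e,K\}$. This does not increase $\gamma^{(q)}$. It also leaves the supremum in $\theta^{(q)}$ unchanged, since each affected source has path price at least $U_s'(0)$, and so best rate zero, both before and after.

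Since $\lambda\cdot c(\alpha)\le\gamma^{(q)}(\lambda)$, the inequality $\theta^{(q)}(\lambda)\le U(\bar x)$ implies (1). Taking $y=\bar x$ in the supremum gives $\gamma^{(q)}(\lambda)\le\lambda\cdot R\bar x\le\lambda\cdot c(\alpha)$, so $g=0$. □

Applying Fact 5 to the collection consisting of the single vector $c(\alpha)$ shows that a state exists for every $\alpha$. If an uncapped optimal price has $\lambda_e>K$, then all sources crossing $e$ have rate zero, and complementary slackness gives $c_e=0$.

## Appendix B: Proofs of the Theorems

**Proof of Theorem 2.** By (2), for all times $t$ and $u$,

$$h(t)+\lambda(t)\cdot c(t)\le h(u)+\lambda(t)\cdot c(u).$$

Since the prices are bounded and $c$ is Lipschitz, $h$ is Lipschitz. The right side is minimized at $u=t$, so

$$\dot h=-\lambda\cdot\dot c\qquad\text{almost everywhere.} \tag{6}$$

Fix $\epsilon>0$. Since $h\le g$, condition C1 gives $\dot h\le-\delta$ at almost every time when $h\ge\epsilon$. Thus $h$ falls below $\epsilon$ and never exceeds it again. Hence $h\to0$.

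Every limit state therefore has optimal time shares. By Fact 5 and C2, its gap is zero. Compactness gives $g\to0$. □

**Proof of Theorem 3.** The $d_i$ are bounded, so $\xi(k)d_i(k)\le1$ for large $k$. The minimum of two numbers in $[0,1]$ is at least their product, so $m_i\ge\xi\alpha_id_i$. By Jensen's inequality,

$$\lambda(k)\cdot\bigl(c(k+1)-c(k)\bigr)=\sum_im_id_i\ge\xi(k)\sum_i\alpha_id_i^2\ge\xi(k)g(k)^2 .$$

Also, $c(k+1)-c(k)=O(\xi(k))$, and $\lambda(k+1)-\lambda(k)\to0$ by D1 and D2. Applying (2) with the prices of stage $k+1$ gives

$$h(k+1)\le h(k)-\xi(k)\bigl(g(k)^2-o(1)\bigr). \tag{7}$$

Fix $\epsilon>0$. At all late stages, $h$ drops by at least $\xi(k)\epsilon^2/2$ if $g(k)\ge\epsilon$, and otherwise rises by less than $\epsilon$. Since $h\le g$ and $\sum_k\xi(k)=\infty$, the error falls below $\epsilon$ and then stays below $2\epsilon$. Hence $h\to0$.

We finish as in Barbalat's lemma [11]. Suppose $g(k)\ge2\epsilon$ for infinitely many $k$. The gap is a Lipschitz function of $(\alpha,\lambda)$, and $\|\alpha(j)-\alpha(k)\|=O(t_j-t_k)$. By D2, there is $\tau>0$ such that, for each sufficiently large such $k$, we have $g(j)\ge\epsilon$ whenever $t_k\le t_j\le t_k+\tau$. The step sizes of these stages sum to at least $\tau$. Summing (7) over them gives $h(k)\ge\tau\epsilon^2/2$, which contradicts $h\to0$. □

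**Proof of Theorem 4.** On the final collection, $g\to0$ by Theorem 2 or Theorem 3. Every limit state is therefore optimal by Lemma 1, and compactness gives (a).

At each call after the last addition, the answer is a stored schedule, so $\gamma(\lambda)\le\rho\gamma^{(q)}(\lambda)$. Take any limit state $(\bar\alpha,\bar x,\bar\lambda)$ along these calls; at least one exists. Continuity and $g=0$ give

$$\gamma(\bar\lambda)\le\rho\gamma^{(q)}(\bar\lambda)=\rho\,\bar\lambda\cdot c(\bar\alpha).$$

For $z\ge0$, substitute $y=z/\rho$ in (1) to obtain

$$\rho\,U(z/\rho)\le\rho\,U(\bar x)+\bar\lambda\cdot Rz-\gamma(\bar\lambda). \tag{8}$$

Since $\bar\lambda\cdot Rx^*\le\gamma(\bar\lambda)$, taking $z=x^*$ gives $U(x^*/\rho)\le U(\bar x)$.

Concavity and $U(0)\ge0$ give $U(z)\le\rho\,U(z/\rho)$. Rearranging (8) and taking the supremum over $z$ therefore yields $\theta(\bar\lambda)\le\rho\,U(\bar x)$. Finally, $\theta^{(q)}(\bar\lambda)=U(\bar x)$ by (1) with $g=0$ and weak duality. Thus

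$$\theta^{(q)}(\bar\lambda)=U(\bar x)\le U(x^*)\le\theta(\bar\lambda)\le\rho\,U(\bar x)=\rho\,\theta^{(q)}(\bar\lambda),$$

which contains both (4) and (5). When $\rho=1$, uniqueness of $x^*$ gives $\bar x=x^*$. □
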